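# Exact minimax rules and higher-order risk in the neo-classical minimax problems

Claude

*Autonomous unpublished manuscript*

Donoho and Johnstone (1996) posed three weighted minimax problems for the mean of $Y\sim N(\theta,1)$ and showed that each has value $\{2\log(\delta^{-1})\}^{1-p/2}\{1+o(1)\}$. We determine all three values up to an additive error $o(\delta)$. In two of the problems we construct the exact minimax rule for every small $\delta$ and locate all atoms of its least favourable prior. In the third, a Gaussian prior governs the second term, which no threshold rule attains.

We also find the sharp cost, including its constant, of using one estimator for several values of $p$. As an application we obtain a higher-order formula for the minimax risk over $\ell^p$ balls.

*Keywords:* least favourable prior; $\ell^p$ balls; minimax estimation; thresholding

## 1. Introduction

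Donoho and Johnstone (1996), referred to below as DJ, reduced several questions of adaptive function estimation to three scalar problems, $K^p$, $L^p$ and $M^p$. Their Theorems 1–3 state that the three minimax values are asymptotically equal, and that soft thresholding attains all of them for every $p\in(0,2)$. This paper sharpens all three theorems.

Our main tool is a family of priors whose Bayes rules look like staircases. Section 3 describes their risk functions. Section 4 shows, by a fixed-point argument, that one of these rules is exactly minimax. Sections 5 and 6 evaluate the three minimax values, Section 7 treats simultaneous minimaxity in $p$, and Section 8 treats $\ell^p$ balls. Four technical lemmas are proved in the Appendix.

Section 2 gives the background and states the results.

## 2. Outline of results

Let $Y\sim N(\theta,1)$ and $R(\hat\theta,\theta)=\mathrm E_\theta\{\hat\theta(Y)-\theta\}^2$. Let $\hat\Theta_0(\delta)$ be the class of estimators with $R(\hat\theta,0)\le\delta$.

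Most earlier refinements concern the unweighted case $p=0$. Bickel (1983) found the first-order minimax risk within $\hat\Theta_0(\delta)$. Johnstone (1994) gave a partial asymptotic expansion for the related problem of a sparse mean, using the geometric priors proposed by Mallows, and showed that soft thresholding is not second-order minimax. Guo *et al.* (2022) obtained second-order results for sparse means of bounded energy. Discreteness of least favourable priors in related problems is due to Bickel and Collins (1983) and Feldman (1991). For $0<p<2$, the sharpest results we know are of first order: those of DJ for the three problems, and of Donoho and Johnstone (1994) for $\ell^p$ balls.

### 2.1. Three problems

Let $0<p<2$ and put
$$q=2-p,\qquad t=\sqrt{2\log(\delta^{-1})},\qquad A=\sqrt{2\log t}.$$
With $\mathcal K^p(\hat\theta)=\sup_\theta R(\hat\theta,\theta)/(1\vee|\theta|)^p$, the problems of DJ can be written
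$$K^p(\delta)=\inf_{\hat\theta\in\hat\Theta_0(\delta)}\mathcal K^p(\hat\theta),\qquad L^p(\delta)=\inf_{\hat\theta}\sup_\theta\frac{R(\hat\theta,\theta)}{\delta+|\theta|^p},$$
$$M^p(\delta)=\inf_{\hat\theta}\sup_\theta\frac{R(\hat\theta,\theta)}{\delta+t^{-q}(\theta^2\wedge t^2)}.$$
DJ proved that each equals $t^q\{1+o(1)\}$ as $\delta\to0$.

Write $\nu_x$ for the unit mass at $x$. For a finite measure $F$, let $B(F)=\inf_{\hat\theta}\int R(\hat\theta,\theta)\,\mathrm dF$. Define an increasing sequence by
$$\kappa_1=1,\qquad \kappa_j-\kappa_{j-1}=\kappa_j^{p/2}.$$

**Theorem 1** *For all sufficiently small $\delta$, each of the problems $K^p(\delta)$ and $L^p(\delta)$ has a minimax rule, unique up to null sets. It is the Bayes rule of a prior*
$$F^*=\nu_0+\sum_{j\ge1}\epsilon_j(\nu_{\mu_j}+\nu_{-\mu_j}),\tag{2.1}$$
*depending on the problem, for which, uniformly in $j\ge1$ as $\delta\to0$,*
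$$\mu_j\sim\kappa_jt,\qquad \log\epsilon_j\sim(\kappa_1^p+\dots+\kappa_j^p)\log\delta.\tag{2.2}$$

The parameters of $F^*$ solve the infinite system (4.3). The minimax values can nevertheless be found, to any power of $\delta$, by finite-dimensional maximization. Let $\mathcal F_k$ be the class of measures of the form (2.1) with $k$ pairs of atoms and all $\mu_j\ge1$, and set
$$K_k^p(\delta)=\sup_{F\in\mathcal F_k}\frac{B(F)-\delta}{\int|\theta|^p\,\mathrm dF},\qquad L_k^p(\delta)=\sup_{F\in\mathcal F_k}\frac{B(F)}{\int(\delta+|\theta|^p)\,\mathrm dF}.\tag{2.3}$$
For $F_{\epsilon,\mu}=\nu_0+\epsilon(\nu_\mu+\nu_{-\mu})$ the Bayes risk is a single Gaussian integral:
$$B(F_{\epsilon,\mu})=2\epsilon\mu^2-\mu^2\,\mathrm E\frac{\beta^2\sinh^2\mu Z}{1+\beta\cosh\mu Z},\qquad \beta=2\epsilon e^{-\mu^2/2},\quad Z\sim N(0,1).$$

**Theorem 2** *Fix $k\ge1$ and let $S_k=\kappa_2^p+\dots+\kappa_{k+1}^p$, so that $S_k>k$. Then*
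$$0\le K^p(\delta)-K_k^p(\delta)\le\delta^{S_k-o(1)},\qquad 0\le L^p(\delta)-L_k^p(\delta)\le\delta^{S_k-o(1)}.$$
*For $k=1$ both differences equal $\delta^{S_1+o(1)}$.*

For example, when $p=1$, three-point priors miss the minimax value by $\delta^{(3+\sqrt5)/2+o(1)}$.

The leading terms have a simple form. With $\phi$ and $\Phi=1-\bar\Phi$ the standard normal density and distribution function, define
$$H_q(x)=\max_{0\le u\le x}(x-u)^q\Phi(u).$$

**Theorem 3** *Let $\tau_K^2=t^2+2\log t+\log(2/\pi)-2$ and $\tau_L^2=\tau_K^2-2q\log t$. Then*
$$K^p(\delta)=H_q(\tau_K)\{1+O(At^{-3})\},\qquad L^p(\delta)=H_q(\tau_L)\{1+O(At^{-3})\}.$$

The third problem behaves differently. Put
$$\varrho=\sup_{\epsilon>0,\ \mu\ge1}\{B(F_{\epsilon,\mu})-2\epsilon t^2\}.$$

**Theorem 4** *We have $\varrho=\delta\exp[-\{1+o(1)\}tA]$ and*
$$M^p(\delta)=\frac{t^q}{\left(1+\sqrt{\delta t^q-\varrho}\right)^2}+O(t^4\varrho).$$
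*In particular, the remainder is $o(\delta)$.*

### 2.2. Two phenomena

DJ gave the name [LOG] to the agreement of the three values. Theorems 3 and 4 show where the agreement ends:
$$K^p(\delta)=t^q-\{q+o(1)\}At^{q-1},\qquad M^p(\delta)=t^q-\{2+o(1)\}t^{3q/2}\sqrt\delta,$$
$$K^p(\delta)/L^p(\delta)=1+\{q^2+o(1)\}t^{-2}\log t.$$
Thus $L^p(\delta)<K^p(\delta)<M^p(\delta)$ for small $\delta$.

Their second phenomenon, [UNI], includes the fact that one estimator serves for all $p$. The next theorem gives its precise extent in the $K^p$ problem.

**Theorem 5** *Let $P$ be a non-empty compact subset of $(0,2)$. Then*
$$\inf_{\hat\theta\in\hat\Theta_0(\delta)}\ \sup_{p\in P}\frac{\mathcal K^p(\hat\theta)}{K^p(\delta)}=1+\frac{c_P+o(1)}{(tA)^3},\qquad c_P=\min_{v\in\mathbb R}\max_{p\in P}\,(2-p)\{\log(2-p)-v\}^2.$$

The constant is positive as soon as $P$ has two points, and the choice $v=\log2-0.557$ shows that it is always below $0.63$. Thresholding loses much more, even for a single $p$. Every soft threshold rule in $\hat\Theta_0(\delta)$ has relative excess at least $\{q-o(1)\}A/t$, and every hard threshold rule at least $\{q-o(1)\}/t^2$ (Remark 2).

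### 2.3. Sequence space

Let $y_i=\theta_i+\sigma_nz_i$, $i=1,\dots,n$, with the $z_i$ independent $N(0,1)$. Let $L_n^p$ be the minimax squared $\ell^2$ risk over the ball $\sum|\theta_i|^p\le C_n^p$, and put $\eta^p=n^{-1}(C_n/\sigma_n)^p$.

**Theorem 6** *Here let $t=\sqrt{2\log(\eta^{-p})}$ and $A=\sqrt{2\log t}$. If $\eta\to0$ and $n\eta^p\ge t^9$, then*
$$L_n^p=C_n^p\sigma_n^qH_q(\tau)\{1+O(At^{-3})\},\qquad \tau^2=t^2+2(p+1)\log t+\log\frac2{\pi q^2}.$$

In this range of radii, this replaces the relative error $o(1)$ of DJ's Theorem 4 by $O(At^{-3})$.

## 3. Risk of staircase rules

Fix $\bar p<2$ and let $0\le p\le\bar p$. The case $p=0$ is included as a tool for Section 6. Constants $c,C>0$ may depend on $\bar p$ and change from line to line. Choose $C_0\ge1$ so that, for $r>0$, the inequality $r^2\le4(1+r)^{\bar p}$ implies $r\le C_0$.

A *staircase* is a sequence $(g_j,a_j)_{j\ge1}$ with
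$$\tfrac12\le g_{j+1}/g_j\le C_0,\qquad g_j\ge g_1/2,\qquad \sqrt{\log g_j}\le a_j\le2\sqrt{\log g_j}.\tag{3.1}$$
Starting from $\mu_0=0$ and $\epsilon_0=1$, put
$$\mu_j=\mu_{j-1}+g_j,\qquad \lambda_j=\mu_j+a_j,\qquad \epsilon_j=\epsilon_{j-1}\frac{\phi(g_j+a_j)}{\phi(a_j)},$$
and let $\lambda_0=-\lambda_1$. Let $d$ be the Bayes rule of the resulting prior (2.1), and write $R(\theta)=R(d,\theta)$. These priors are unequally spaced versions of the geometric priors studied by Johnstone (1994). The use of an offset $a$ to parametrize a mass follows DJ, Section 5.

All estimates in this section hold as $g_1\to\infty$, uniformly in the staircase and in $j$. Since $\mu_{j+1}/\mu_j\le1+C_0$ and $\epsilon_{j+1}/\epsilon_j\le e^{-g_1^2/8}$,
$$\sum_{i\ge j}\epsilon_i\mu_i^r\sim\epsilon_j\mu_j^r,\qquad 0\le r\le2,\quad j\ge1.\tag{3.2}$$

Near $\lambda_j$ the rule $d$ makes one logistic step. Let $\psi(z)=e^z/(1+e^z)$ and
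$$\tilde d_j(y)=\mu_{j-1}+g_j\psi\{g_j(y-\lambda_j)\}.$$

**Lemma 1** *Let $j\ge1$ and $g=g_j$.*

(a) *$|d(y)-\theta|\le C(g+|y-\theta|)$ for all $y$ and all $\theta\in[\lambda_{j-1},\lambda_j]$.*

(b) *$|d-\tilde d_j|\le e^{-cg}$ on $[\lambda_{j-1}+1,\lambda_{j+1}-1]$.*

(c) *If $j=1$ and $0\le y\le\lambda_1+g/4$, then $d(y)=\tilde d_1(y)\{1+O(e^{-2gy}+e^{-cg^2})\}$.*

For a given $j$, write
$$g=g_j,\qquad x=\theta-\mu_{j-1},\qquad u=\lambda_j-\theta,\qquad N(u)=\mathrm E\,\psi\{g(u-Z)\}.$$
The identity $\psi^2=\psi-\psi'$ gives the exact formula
$$R(\tilde d_j,\theta)=x^2N(u)+(x-g)^2\{1-N(u)\}-gN'(u).\tag{3.3}$$
Also $N(u)=\mathrm E\,\Phi(u+\xi/g)$, where $\xi$ has distribution function $\psi$. This variable is symmetric, with variance $\pi^2/3$ and exponential tails. Hence Taylor's theorem gives, for $0\le u\le\log g$ and $0\le i\le3$,
$$N^{(i)}(u)=\Phi^{(i)}(u)+\frac{\pi^2}{6g^2}\Phi^{(i+2)}(u)+O\{g^{-4}(1+u)^{i+3}\phi(u)\}.\tag{3.4}$$

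**Lemma 2** *Let $w(\theta)=b+|\theta|^p$ with $0\le b\le1$. Put $\Gamma=\log(R/w)$ and $W_j=[\lambda_j-\log g,\lambda_j]$.*

(a) *On $W_j$ we have $R(\theta)\sim g^2\Phi(u)$ and*
$$\Gamma'(\theta)=\frac2x-\frac{w'}w-\{1+o(1)\}\frac{\phi(u)}{\Phi(u)},\qquad \frac qx\le\frac2x-\frac{w'}w\le\frac2x.\tag{3.5}$$
*The function $\Gamma$ has exactly one critical point in $W_j$, and this point maximizes $R/w$ over $[\mu_{j-1}+\sqrt g,\lambda_j]$. There $\phi(u)\asymp1/g$, and if $j=1$ and $b=0$ then $\phi(u)\sim q/g$.*

(b) *At points of $W_j$ where $\phi(u)\asymp1/g$,*
$$R(\theta)=x^2\Phi(u)-g\phi(u)+\frac{\pi^2}6\phi'(u)+(x-g)^2\bar\Phi(u)+O(g^{-2}\log g).\tag{3.6}$$

(c) *If $j\ge2$, then $R\le0.9g_{j-1}^2$ on $[\lambda_{j-1},\mu_{j-1}+\sqrt g]$. If $|\theta|\le\sqrt{g_1}$, then $R(\theta)\le R(0)+2\theta^2$.*

Near the origin we need relative rather than absolute error bounds. Define
$$J_k(\theta)=\int_0^\infty d(y)^ke^{\theta y}\phi(y)\,\mathrm dy,\qquad k=1,2.$$

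**Lemma 3** *Let $g=g_1$. Uniformly for $-1\le\theta\le\lambda_1$,*
$$J_k(\theta)=g\epsilon_1e^{\theta g+\theta^2/2}N^{(k-1)}(a_1-\theta)\{1+O(e^{-g})\},\tag{3.7}$$
*and $\int_0^\infty y\,d(y)e^{\theta y}\phi(y)\,\mathrm dy\le CgJ_1(\theta)$. In particular,*
$$R(0)=2g\phi(\lambda_1)\{1+O(g^{-2}\log g)\}.\tag{3.8}$$

The corresponding calculation in the Appendix of DJ has $\sqrt\pi$ in place of the constant 2 in (3.8). The correction does not affect their first-order results, but it matters for Theorem 3.

## 4. Exact solution of the $K^p$ and $L^p$ problems

We treat the two problems together, writing $V$ for a candidate value. For $K^p$ put $b=0$ and $\rho=\delta$. For $L^p$ put $b=\delta$ and $\rho=V\delta$. If a prior $F$ has Bayes rule $d_F$ and marginal density $f_F$, then
$$\int R(\hat\theta,\theta)\,\mathrm dF=B(F)+\int(\hat\theta-d_F)^2f_F.\tag{4.1}$$

### 4.1. Construction

Consider the compact cube with coordinates
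$$V\in[\tfrac14(t/2)^q,\ 2(2t)^q],\qquad v_j\in[\tfrac12,2],\qquad \alpha_j\in[1,2],\qquad j\ge1.$$
For each of its points define recursively
$$g_j^2=v_jVw(\mu_{j-1}+g_j),\qquad a_j=\alpha_j\sqrt{\log g_j}.\tag{4.2}$$
The map $g\mapsto g^2/w(\mu_{j-1}+g)$ has logarithmic derivative at least $q/g$. So (4.2) has a unique positive solution, which is continuous in the coordinates. We have $V/2\le g_1^q\le4V$, whence $g_1\asymp t$. Since $w$ is non-decreasing on $(0,\infty)$, $g_i\ge g_j/2$ for $i\ge j$. Finally,
$$(g_{j+1}/g_j)^2\le4(\mu_{j+1}/\mu_j)^p\le4(1+g_{j+1}/g_j)^p.$$
Every point of the cube therefore defines a staircase.

We claim that at some point of the cube
$$R(0)=\rho,\qquad R(\mu_j)=Vw(\mu_j),\qquad \Gamma'(\mu_j)=0\qquad(j\ge1).\tag{4.3}$$
Each equation changes sign between a pair of opposite faces.

- At the lower end of the range of $V$ we have $g_1\le t/2$, and (3.8) gives $R(0)>\rho$. At the upper end $g_1\ge2t$, and $R(0)<\rho$.
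- By Lemma 2(a), $R(\mu_j)/\{Vw(\mu_j)\}\sim v_j$. This ratio is below 1 when $v_j=1/2$ and above 1 when $v_j=2$.
- We have $\phi(a_j)\asymp g_j^{-\alpha_j^2/2}$. By (3.5), $\Gamma'(\mu_j)$ is negative when $\alpha_j=1$ and positive when $\alpha_j=2$.

The functions in (4.3) are continuous in the product topology. Indeed, $\epsilon_j\le e^{-j}$ and $\mu\phi(y-\mu)$ is bounded in $\mu$, so $d(y)$ is continuous in the coordinates for each $y$. The bound $|d(y)|\le C(g_1+|y|)$ of Lemma 1(a) then gives dominated convergence for $R$ and $R'$.

The Poincaré–Miranda theorem (Miranda 1940) states that a continuous map from a box in $\mathbb R^n$ to $\mathbb R^n$ has a zero if, for each $i$, its $i$th component has opposite signs on the two $i$th faces. Apply it to $V,v_1,\alpha_1,\dots,v_k,\alpha_k$, holding the other coordinates fixed. Any limit point of the resulting zeros as $k\to\infty$ solves (4.3). Call the corresponding prior $F^*$.

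At this point (3.8) gives $g_1\sim t$, and the second equation of (4.3) gives $v_j\to1$ uniformly in $j$. Hence $V\sim t^q$.

### 4.2. Minimaxity

By Lemma 2(a), $R\le Vw$ on every interval $[\mu_{j-1}+\sqrt{g_j},\lambda_j]$. For $j\ge2$ and $\theta\in[\lambda_{j-1},\mu_{j-1}+\sqrt{g_j}]$, Lemma 2(c) gives
$$R(\theta)\le0.9g_{j-1}^2\le R(\mu_{j-1})\le Vw(\theta).$$
On $[0,\sqrt{g_1}]$ it gives
$$R(\theta)\le\rho+2g_1^{q/2}\theta^p\le\rho+V\theta^p/2.$$
As $R$ is even, $d$ is feasible and has maximum weighted risk exactly $V$, in either problem.

A feasible competitor with maximum weighted risk at most $V$ has risk at most $R(\theta)$ at every atom of $F^*$. By (4.1) it equals $d$ almost everywhere. Thus $V$ is the minimax value and $d$ is the unique minimax rule.

It remains to prove (2.2). Equation (4.2) reads $\mu_j-\mu_{j-1}=T_j^{q/2}\mu_j^{p/2}$, with $T_j\sim t$ uniformly in $j$. Its solution $\mu_j$ increases with both $\mu_{j-1}$ and $T_j$, and equals $T\kappa_j$ if all $T_i=T$. Hence
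$$\kappa_j\inf_iT_i\le\mu_j\le\kappa_j\sup_iT_i.$$
It follows that $g_j^2\sim t^2\kappa_j^p$. Since $\log\epsilon_j\sim-\frac12\sum_{i\le j}g_i^2$, Theorem 1 is proved. □

***Remark 1*** *The unweighted case.* Take $p=b=0$, fix a large $V$, and omit the coordinate $V$ and the equation $R(0)=\rho$. The same argument gives a staircase rule $h_V$ whose risk is at most $V$, with equality at every non-zero atom, and for which $g_j\sim\sqrt V$. Write $\rho_V=R(h_V,0)$. Lemma 2(a), (3.6) and (3.8) give
$$\phi(a_1)\sim2/g_1,\qquad g_1=\sqrt V+o(1),\qquad \rho_V\sim4\epsilon_1.\tag{4.4}$$

## 5. Evaluation of $K^p(\delta)$ and $L^p(\delta)$

### 5.1. Priors with finitely many atoms

For $F\in\mathcal F_k$, let $V(F)$ be the relevant ratio in (2.3). In both problems
$$V-V(F)=\frac{\Delta(F)}{\int w\,\mathrm dF},\qquad \Delta(F)=\rho+V\int_{\theta\ne0}w\,\mathrm dF-B(F).$$
Since $R(0)=\rho$ and $R\le Vw$ for $|\theta|\ge1$, (4.1) gives
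$$\Delta(F)\ge\int(d-d_F)^2f_F\ge0.\tag{5.1}$$

Let $F_k$ be the restriction of $F^*$ to $[-\mu_k,\mu_k]$. Its Bayes rule is bounded by $\mu_k$, so $B(F^*)\le B(F_k)+8\sum_{j>k}\epsilon_j\mu_j^2$. Also $B(F^*)=\rho+V\int_{\theta\ne0}w\,\mathrm dF^*$. By (3.2),
$$\Delta(F_k)\le C\epsilon_{k+1}\mu_{k+1}^2.\tag{5.2}$$
Dividing by $\int w\,\mathrm dF_k\ge2\epsilon_1$ and using (2.2) gives the upper bounds in Theorem 2.

For sharpness when $k=1$, it suffices to consider $F=F_{\epsilon,\mu}$ with $V(F)\ge V-1$. The zero estimator shows that $B(F)\le2\epsilon\mu^2$. Hence $\mu^q\ge V-1$ and $\int w\,\mathrm dF\le2\epsilon\mu^2$.

Suppose that $\mu\ge(1+2\gamma)t$ for a fixed $\gamma>0$. For small $\delta$, hard thresholding at $(1+\gamma)t$ has risk at most $\delta$ at 0 and at most 2 at $\pm\mu$. Then $B(F)\le\delta+4\epsilon$ and $V(F)\le2$, a contradiction. So $\mu\sim t$.

On $[\lambda_2,\lambda_2+1]$, Lemma 1(b) and $d_F\le\mu$ now give $d-d_F\ge1$, while
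$$f_F\ge\epsilon\phi(\lambda_2+1-\mu)=\epsilon\,\delta^{(\kappa_2-1)^2+o(1)}.$$
Since $(\kappa_2-1)^2=S_1$, (5.1) yields $V-V(F)\ge\delta^{S_1+o(1)}$. This proves Theorem 2. □

### 5.2. The leading terms

For large $x$, the maximizer $u_x$ in the definition of $H_q(x)$ is the unique solution of $\phi(u)/\Phi(u)=q/(x-u)$. Consequently
$$\phi(u_x)=\frac qx\Big\{1+O\Big(\frac{\sqrt{\log x}}x\Big)\Big\},\qquad (\log H_q)'(x)=\frac q{x-u_x},\tag{5.3}$$
and $H_q(x)=x^q[1-\{q+o(1)\}\sqrt{2\log x}/x]$.

Write $g=g_1$, $\lambda=\lambda_1$, $\lambda'=\lambda-1/\lambda$ and $u'=u-1/\lambda$. At points of $W_1$ with $\phi(u)\asymp1/g$ we have $\theta=g+O(A)$, and (3.6) gives $R(\theta)=\theta^2\Phi(u')+O(A/t)$. Hence
$$R(\theta)/w(\theta)=(\lambda'-u')^q\Phi(u')\{1+O(At^{-3})\}.$$
Both $R/w$ on $W_1$ and $(\lambda'-u')^q\Phi(u')$ are maximized at such points. Therefore
$$V=H_q(\lambda')\{1+O(At^{-3})\}.\tag{5.4}$$

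By (3.8),
$$\lambda^2=2\log(\rho^{-1})+2\log g+\log(2/\pi)+O(t^{-2}\log t).$$
This first shows that $\lambda=t+O(t^{-1}\log t)$, so that $g/t$ and $V/t^q$ are both $1+O(A/t)$. Substituting back gives $\lambda'^2=\tau_K^2+O(A/t)$ when $\rho=\delta$, and $\lambda'^2=\tau_L^2+O(A/t)$ when $\rho=V\delta$. Theorem 3 follows from (5.3) and (5.4). □

***Remark 2*** *Threshold rules.* Hard thresholding at $\lambda$ has risk at least $2\lambda\phi(\lambda)$ at 0, and this risk is small only for large $\lambda$. Membership of $\hat\Theta_0(\delta)$ thus forces $\lambda^2\ge\tau_K^2+2-o(1)$. The risk at $\theta$ is at least $\theta^2\mathrm P_\theta(|Y|\le\lambda)$, so
$$\mathcal K^p\ge H_q(\lambda)\{1-o(t^{-2})\}\ge K^p(\delta)[1+\{q-o(1)\}t^{-2}].$$
Soft thresholding has risk at least $2\bar\Phi(\lambda+1)$ at 0, which forces $\lambda\ge t-2$. Its squared bias at $\theta=\lambda$ is at least $(\lambda-1)^2$, so $\mathcal K^p\ge t^q\{1-O(1/t)\}$. These bounds give the claims of Section 2.2.

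## 6. Upper and lower bounds on $M^p(\delta)$

Put $s=\sqrt{\delta t^q}$. Then $M^p(\delta)=t^qm$, where
$$m=\inf_{\hat\theta}\sup_\theta\frac{R(\hat\theta,\theta)}{s^2+(\theta^2\wedge t^2)}.$$
With $r_0=\sqrt{s^2-\varrho}$, we must show that $m=(1+r_0)^{-2}+O(t^2\varrho)$.

Apply Remark 1 with $V=t^2$, and write $\rho=\rho_{t^2}$. Here $\lambda_1=t+\{1+o(1)\}A$, so (3.8) gives $\rho=\delta\exp[-\{1+o(1)\}tA]$. Using $h_{t^2}$ as a competitor shows that $B(F_{\epsilon,\mu})\le\rho+2\epsilon t^2$, and so $\varrho\le\rho$. The proof of (5.2) applies with $w=1$ and gives
$$B(F_1)\ge\rho+2\epsilon_1t^2-\delta^{2-o(1)}.\tag{6.1}$$
Thus $\varrho=\rho\{1+O(s)\}$. This proves the first assertion of Theorem 4, and shows that $r_0\sim s$.

### 6.1. Upper bound

Let $V'=t^2-2st$ and $h=h_{V'}$, and let $e'$ be the total mass of the non-zero atoms of the prior of $h$. Comparing $h$ with $h_{t^2}$ under that prior gives $\rho_{V'}+V'e'\le\rho+t^2e'$. Since $e'\le\rho_{V'}$ by (3.2) and (4.4), we obtain $\rho_{V'}\le\rho/(1-2st)$.

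In the Appendix we prove the following lemma.

**Lemma 4** *For $|\theta|\le t$,*
$$R(h,\theta)+2s\,|\mathrm E_\theta\{(Y-\theta)h(Y)\}|\le\theta^2+\rho_{V'}(1+Cst^2).$$

Choose $C$ so that the right-hand side is at most $\theta^2+\rho'$, where $\rho'=\varrho(1+Cst^2)$. Define
$$r=\sqrt{s^2-\rho'},\qquad \hat\theta(Y)=\frac{rY+h(Y)}{1+r}.$$
Then
$$(1+r)^2R(\hat\theta,\theta)=r^2+R(h,\theta)+2r\,\mathrm E_\theta\{(Y-\theta)h(Y)\}.$$
For $|\theta|\le t$, Lemma 4 bounds this by $s^2+\theta^2$. For every $\theta$, the Cauchy–Schwarz inequality bounds the last expectation by $R(h,\theta)^{1/2}\le t$, so the whole expression is at most $r^2+V'+2st\le s^2+t^2$. Hence
$$m\le(1+r)^{-2}=(1+r_0)^{-2}+O(t^2\varrho).$$

### 6.2. Lower bound

Suppose that $R(\hat\theta,\theta)\le m'\{s^2+(\theta^2\wedge t^2)\}$ for all $\theta$. We may assume $m'\le1$. Put $\tilde h=\hat\theta-r_0Y/(1+r_0)$. At the non-zero atoms of the prior in (6.1), Minkowski's inequality gives
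$$R(\tilde h,\pm\mu_1)^{1/2}\le\sqrt{s^2+t^2}+s\sqrt{1+\mu_1^2}\le t(1+2s).$$
By (6.1) and (4.4),
$$R(\tilde h,0)\ge B(F_1)-2\epsilon_1t^2(1+2s)^2\ge\varrho(1-Cst^2).$$

Now apply (4.1) to the centred Gaussian prior of variance $r_0$. Its Bayes rule is $r_0Y/(1+r_0)$, its Bayes risk is $r_0/(1+r_0)$, and its marginal density is at least $(1+r_0)^{-1/2}\phi$. Therefore
$$m'(s^2+r_0)\ge\frac{r_0}{1+r_0}+\frac{R(\tilde h,0)}{\sqrt{1+r_0}}\ge\frac{r_0}{1+r_0}+\varrho-Cst^2\varrho.\tag{6.2}$$
Since $s^2+r_0=r_0(1+r_0)+\varrho$, it follows that $m'\ge(1+r_0)^{-2}-Ct^2\varrho$. This proves Theorem 4. □

***Remark 3*** *The linear term is needed.* If $\hat\theta$ vanishes on $[-1,1]$, then $R(\tilde h,0)\ge cs^2$, and (6.2) gives $m'\ge(1+r_0)^{-2}+cs$. A threshold below 1 gives risk at 0 bounded away from zero. So no hard or soft threshold rule attains the second term of $M^p(\delta)$.

## 7. The cost of universality

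All estimates in this section are uniform over $p\in P$. Let $v$ attain the minimum defining $c_P$. Define $a>0$, $g\sim t$ and $\lambda=g+a$ by
$$\phi(a)=e^v/t,\qquad 2g\phi(\lambda)=\delta(1-t^{-3/2}).$$

Let $d_{(p)}$ be the exact minimax rule for $K^p(\delta)$, and denote the parameters of its first step by $g_{(p)},a_{(p)},\lambda_{(p)},\epsilon_{(p)}$. Since $\phi(a_{(p)})\sim q/t$,
$$a-a_{(p)}=\{\log q-v+o(1)\}/A.$$
By (3.8), $\frac12(\lambda^2-\lambda_{(p)}^2)=\log(g/g_{(p)})+O(t^{-3/2})$. This gives first $\lambda-\lambda_{(p)}=o(1/t)$, and then
$$g_{(p)}-g=\frac{\log q-v+o(1)}A,\qquad \lambda-\lambda_{(p)}=\frac{g-g_{(p)}}{t^2}+O(t^{-5/2}).\tag{7.1}$$

### 7.1. Upper bound

Let $d$ be the staircase rule with $(g_1,a_1)=(g,a)$, and with $g_j=g/2$ and $a_j=\sqrt{\log g_j}$ for $j\ge2$. By (3.8), $d\in\hat\Theta_0(\delta)$.

Lemma 2, applied with $w=1$, shows that $R(d,\theta)\le0.9g^2$ for $\theta\ge\lambda$. Applied with $w=|\theta|^p$, it then shows that $\mathcal K^p(d)$ is attained at the critical point $\theta\in W_1$. There $u=\lambda-\theta$ satisfies $\phi(u)\sim q/t$, so
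$$\theta-g=a-u=\frac{\log q-v+o(1)}A,\qquad \bar\Phi(u)\sim\frac q{tA}.$$

Apply (3.6) to both $d$ and $d_{(p)}$ at this $\theta$:
$$\begin{aligned}R(d,\theta)-R(d_{(p)},\theta)={}&\{\theta^2(\lambda-\lambda_{(p)})-(g-g_{(p)})\}\phi(u)\\&+\{(\theta-g)^2-(\theta-g_{(p)})^2\}\bar\Phi(u)+O(t^{-3/2}).\end{aligned}$$
By (7.1), the first term on the right is $O(t^{-3/2})$. Also $R(d_{(p)},\theta)\le K^p(\delta)\theta^p\sim t^2$. Hence
$$\frac{\mathcal K^p(d)}{K^p(\delta)}\le1+\frac{q(\log q-v)^2+o(1)}{(tA)^3}.$$

### 7.2. Lower bound

Let $\hat\theta\in\hat\Theta_0(\delta)$. By convexity we may take $\hat\theta$ to be odd. For the least favourable prior $F^*$ of $K^p(\delta)$, (4.1) gives
$$\int(\hat\theta-d_{(p)})^2f_{F^*}\le\{\mathcal K^p(\hat\theta)-K^p(\delta)\}\int|\theta|^p\,\mathrm dF^*.$$
Here $K^p(\delta)\int|\theta|^p\,\mathrm dF^*\sim2\epsilon_{(p)}t^2$ and $f_{F^*}(y)\ge\epsilon_{(p)}\phi(|y|-g_{(p)})$.

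Fix $0<\gamma<1$ and put $y=\lambda+z/A$, $\gamma\le z\le1/\gamma$. By Lemma 1(b) and (7.1),
$$d_{(p)}(y)=g_{(p)}+o(1/A),\qquad \phi(y-g_{(p)})\sim(q/t)e^{-z}.$$
Define $\zeta(z)=v+A\{\hat\theta(y)-g\}$, which does not depend on $p$. Then, with error terms independent of $\hat\theta$,
$$(tA)^3\Big\{\frac{\mathcal K^p(\hat\theta)}{K^p(\delta)}-1\Big\}\ge\{q+o(1)\}\int_\gamma^{1/\gamma}\{\zeta(z)-\log q+o(1)\}^2e^{-z}\,\mathrm dz.$$
By Jensen's inequality we may replace $\zeta$ by its weighted mean. The supremum over $p\in P$ is then at least $(e^{-\gamma}-e^{-1/\gamma})c_P-o(1)$. Letting $\gamma\to0$ completes the proof of Theorem 5. □

## 8. Sequence space

By scaling, take $\sigma_n=1$. In this section $t$ and $A$ are as in Theorem 6.

### 8.1. Upper bound

Apply the minimax rule for $L^p(\delta)$ to each coordinate, with $\delta=q\eta^p/t^2$. Its risk on the ball is at most $n\eta^p(1+q/t^2)L^p(\delta)$. For this $\delta$, $\tau_L^2=\tau^2-2+O(t^{-2}\log t)$, so (5.3) gives
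$$H_q(\tau)/H_q(\tau_L)=1+q/t^2+O(At^{-3}).$$
The upper bound now follows from Theorem 3.

### 8.2. Lower bound

We use the product-prior method of Donoho and Johnstone (1994). Let $a=u_\tau$ and $\mu=\tau-a$. By (5.3),
$$\phi(\mu+a)/\phi(a)=\tfrac12\eta^p\mu^{-p}\{1+O(A/t)\}.$$
Let each $\theta_i$ independently equal $\pm\mu$ with probability $\gamma/2$ each, and 0 otherwise, where $\gamma=\eta^p\mu^{-p}(1-t^{-3})$. Then $\gamma/\{2(1-\gamma)\}=\phi(\mu+a')/\phi(a')$ for some $a'=a+O(At^{-2})$.

The scalar Bayes rule satisfies $d(y)\le\mu\psi\{\mu(y-\mu-a')\}$. Taking $g=\mu$ in (3.4), its Bayes risk is
$$\mathrm E[\theta\{\theta-d(Y)\}]\ge\gamma\mu^2N(a')=\eta^pH_q(\tau)\{1+O(At^{-3})\}.$$

The number $S$ of non-zero coordinates is binomial, with mean $n\gamma\ge t^7$ for large $t$. The vector $\theta$ lies in the ball on the event $G=\{S\le n\gamma/(1-t^{-3})\}$, and Chernoff's bound gives $\mathrm P(G^c)\le e^{-t/3}$. The Bayes rule $\tilde\theta$ for the prior conditioned on $G$ has $\|\tilde\theta\|^2\le2n\gamma\mu^2$. Therefore
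$$n\gamma\mu^2N(a')\le\mathrm E\|\tilde\theta-\theta\|^2\le L_n^p+2\mu^2\mathrm E\{(2n\gamma+S)1_{G^c}\}\le L_n^p+Cn\gamma\mu^2e^{-t/6},$$
where the last step uses the Cauchy–Schwarz inequality. Theorem 6 follows. □

## References

Bickel, P.J. (1983) Minimax estimation of a normal mean subject to doing well at a point. In M.H. Rizvi, J.S. Rustagi and D. Siegmund (eds), *Recent Advances in Statistics*, pp. 511–528. New York: Academic Press.

Bickel, P.J. and Collins, J.R. (1983) Minimizing Fisher information over mixtures of distributions. *Sankhyā Ser. A*, **45**, 1–19.

Donoho, D.L. and Johnstone, I.M. (1994) Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probab. Theory Related Fields*, **99**, 277–303.

Donoho, D.L. and Johnstone, I.M. (1996) Neo-classical minimax problems, thresholding and adaptive function estimation. *Bernoulli*, **2**, 39–62.

Feldman, I. (1991) Constrained minimax estimation of the mean of the normal distribution with known variance. *Ann. Statist.*, **19**, 2259–2265.

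Guo, Y., Weng, H. and Maleki, A. (2022) Signal-to-noise ratio aware minimaxity and higher-order asymptotics. arXiv:2211.05954.

Johnstone, I.M. (1994) On minimax estimation of a sparse normal mean vector. *Ann. Statist.*, **22**, 271–289.

Miranda, C. (1940) Un'osservazione su un teorema di Brouwer. *Boll. Un. Mat. Ital. (2)*, **3**, 5–7.

## Appendix

### Proof of Lemma 1

Extend the indices to $\mathbb Z$ by $\mu_{-k}=-\mu_k$, $g_{1-k}=g_k$ and $\lambda_{1-k}=-\lambda_k$. Neighbouring gaps are comparable, and $\lambda_k-\lambda_{k-1}\asymp g_k$. The posterior weights $\omega_k=\epsilon_{|k|}\phi(y-\mu_k)$ satisfy
$$\omega_k/\omega_{k-1}=e^{g_k(y-\lambda_k)},\qquad k\in\mathbb Z.$$
If $y\le\lambda_k$, this ratio is at most $e^{-cg_i^2}$ at every index $i>k$. Multiplying and summing, and then using symmetry, we get
$$\begin{aligned}\sum_{i>k}(\mu_i-\mu_k)\omega_i&\le e^{-cg_k^2}\omega_k&&(y\le\lambda_k),\\ \sum_{i<k-1}(\mu_{k-1}-\mu_i)\omega_i&\le e^{-cg_k^2}\omega_{k-1}&&(y\ge\lambda_k).\end{aligned}\tag{A.1}$$

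(a) If $y\in[\lambda_{k-1},\lambda_k]$, then (A.1) gives $|d(y)-y|\le Cg_k$. If $|k-j|\le1$, then $g_k\le Cg$. Otherwise an interval of length at least $cg_k$ separates $y$ from $\theta$.

(b) On the stated interval, $\omega_{j+1}\le e^{-cg}\omega_j$ and $\omega_{j-2}\le e^{-cg}\omega_{j-1}$, and (A.1) controls the more distant atoms. The posterior mean formed from $\mu_{j-1}$ and $\mu_j$ alone is $\tilde d_j$.

(c) Here $y\le\lambda_2-g/5$, so $\sum_{k\ge2}\mu_k\omega_k\le e^{-cg^2}\omega_1$. Also $\omega_{-k}\le e^{-2gy}\omega_k$ for $k\ge1$. Hence the numerator and denominator of $d$ equal $g\omega_1$ and $\omega_0+\omega_1$ with the stated relative error, and the denominator is at least $\omega_0+\omega_1$. □

### Proof of Lemma 2

Points of $W_j$ are at distance at least $cg$ from the ends of the interval in Lemma 1(b). Differentiating under the integral and using Lemma 1(a) and (b), we find that $R(\theta)-R(\tilde d_j,\theta)$ and its first two derivatives are $O(e^{-cg})$ on $W_j$.

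Part (b) now follows from (3.3) and (3.4), because $u$ and $x-g$ are $O(\sqrt{\log g})$ at the points concerned.

On all of $W_j$ we have $x=g+O(\log g)$. The same two formulae give $R=x^2Q(u)$, where
$$Q^{(i)}(u)=\Phi^{(i)}(u)+O\{g^{-1}(\log g)^2\phi(u)\},\qquad i=0,1,2.$$
This gives $R\sim g^2\Phi(u)$. Together with $0\le w'/w\le p/\theta\le p/x$, it also gives (3.5). So $\Gamma'$ is positive at the left end of $W_j$ and negative at the right end. At any critical point, (3.5) forces the stated behaviour of $\phi(u)$, and therefore
$$\Gamma''=O(g^{-2})+Q''/Q-(Q'/Q)^2\sim-u\phi(u)<0.$$
Every critical point is thus a strict local maximum. Hence there is only one, and it maximizes $R/w$ on $W_j$.

Next suppose that $x\ge\sqrt g$ and $u\ge\frac12\log g$. Outside an event whose probability is smaller than any power of $1/g$, $Y$ lies in $[\lambda_{j-1}+1,\lambda_j-1]$. On that interval $|d-\mu_{j-1}|\le e^{-cg}$. With Lemma 1(a), this gives $R=x^2\{1+O(g^{-2})\}$. The logarithmic derivative of $x^2/w$ is at least $c/g$. So the values of $R/w$ with $u\ge\log g$ are smaller than its value at $u=\frac12\log g$, which is a point of $W_j$. This completes (a).

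For the first claim in (c), apply Lemma 1(b) at index $j-1$. Outside a similarly negligible event, $|d(Y)-\theta|$ is at most $\sqrt g+1$ if $Y\ge\lambda_{j-1}+1$, and at most $g_{j-1}+\sqrt g+1$ otherwise. Therefore $R\le\{\Phi(1)+o(1)\}g_{j-1}^2$, and $\Phi(1)<0.85$.

Finally, $|d(y)|\le e^{-cg_1}$ for $|y|\le\lambda_1-1$. With Lemma 1(a), this shows that the even function $R(\theta)-\theta^2=\mathrm E_\theta(d^2-2\theta d)$ has second derivative $o(1)$ on $|\theta|\le\sqrt{g_1}$. The second claim in (c) follows. □

### Proof of Lemma 3

Write $\lambda=\lambda_1$. We have the identity
$$\tilde d_1(y)e^{\theta y}\phi(y)=g\epsilon_1e^{\theta g+\theta^2/2}\,[1-\psi\{g(y-\lambda)\}]\,\phi(y-g-\theta).$$
Since $\psi(1-\psi)=\psi'$, the main term of (3.7) is exactly $I_k=\int_{\mathbb R}\tilde d_1^ke^{\theta y}\phi$. The interval $[\lambda,\lambda+1]$ alone shows that
$$I_k\ge e^{\theta^2/2}\phi(\lambda+1-\theta)\ge e^{-\{1+o(1)\}g^2/2}.$$
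We compare $I_k$ with $J_k$ on three ranges.

- On $[1,\lambda+g/4]$, Lemma 1(c) gives $d=\tilde d_1\{1+O(e^{-2g})\}$.
- The range $y\le1$ contributes at most $e^{-g^2+O(g)}$ to either integral, because $\tilde d_1\le ge^{g(y-\lambda)}$, and $d\le C\tilde d_1$ on $[0,1]$.
- For $y\ge\lambda+g/4$ both rules are at most $Cy$. This range contributes $O(e^{-cg^2}I_k)$, even with an extra factor $y$ in the integrand.

This proves (3.7) and the bound that follows it. Equation (3.8) follows from $R(0)=2J_2(0)$, (3.4) and $\epsilon_1\phi(a_1)=\phi(\lambda)$. □

### Proof of Lemma 4

Let $g$, $a$ and $J_k$ refer to the first step of $h$. Then $g\sim t$ and $t\le\lambda_1$. By symmetry take $0\le\theta\le t$, and put
$$D(\theta)=R(h,\theta)-\theta^2+2s\,|\mathrm E_\theta\{(Y-\theta)h(Y)\}|.$$
Since $h$ is odd, Lemma 3 gives
$$e^{\theta^2/2}D(\theta)\le J_2(\theta)+J_2(-\theta)-2\theta\{J_1(\theta)-J_1(-\theta)\}+CsgJ_1(\theta).\tag{A.2}$$
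We have $2J_2(0)=\rho_{V'}$. By (3.7), (3.4) and (4.4), $J_2(0)/J_1(0)\sim N'(a)/N(a)\sim2/g$.

*Case $\theta=z/g$ with $0\le z\le10$.* By (3.7) and (3.4), $J_k(z/g)/J_k(0)\to e^z$ for every real $z$. These ratios are moment generating functions, so their derivatives also converge, locally uniformly. The right-hand side of (A.2) therefore equals
$$\rho_{V'}\{\cosh z-z\sinh z+o(1)z^2+O(sg^2)\},$$
uniformly on $[0,10]$. Since $\cosh z-z\sinh z\le1-z^2/2$, this is at most $\rho_{V'}(1+Cst^2)$.

*Case $10/g\le\theta\le t$.* The $J_k$ are increasing, so $J_k(-\theta)\le J_k(0)\le e^{-9}J_k(\theta)$. The function
$$e^{u^2/2}N(u)=\int\psi(gy)e^{uy}\phi(y)\,\mathrm dy$$
is log-convex, that is, $(\log N)''\ge-1$. Hence
$$\frac{N'(a-\theta)}{N(a-\theta)}\le\frac{N'(a)}{N(a)}+\theta\le\frac3g+\theta\le1.3\,\theta.$$
By (3.7), the right-hand side of (A.2) is at most $(1.4\theta-1.9\theta+Csg)J_1(\theta)$. This is negative, because $sg^2\to0$. □
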